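# Projection-Free Bandit Convex Optimization with $\tilde O(n^{3/2}\sqrt T)$ Regret in Linear Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the best known regret for bandit convex optimization (BCO) against an oblivious adversary can be reached at the cost of one Frank–Wolfe step per round. In every round, our algorithm performs $O(n)$ arithmetic operations and makes at most one oracle call to the constraint set, where $n$ is the dimension. With a membership oracle, its expected regret over $T$ rounds is $\tilde O(n^{3/2}\sqrt T)$ for all bounded convex losses on any convex body. With a linear optimization oracle, the plays are feasible with high probability, and the same bound holds if the body is well rounded or $T\ge n^5$. In the remaining cases the bound grows by at most the square root of the aspect ratio. The fastest previous algorithm with this regret takes order $n^2$ operations per round.

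## 1 Introduction

Online convex optimization is a game of $T$ rounds. In round $t$, a learner picks a point of a convex set $\mathcal K\subseteq\mathbb R^n$ and pays the value of a convex loss $f_t$ there. Its regret is the amount by which its total payment exceeds that of the best single point. When gradients are revealed, projected gradient descent has regret $O(\sqrt T)$ (Zinkevich, 2003). On many sets, however, a projection costs far more than a linear optimization. This led Hazan and Kale (2012) to online algorithms that use only the latter.

With bandit feedback, the learner sees nothing but its own payment. The known algorithms form two families. First-order methods update a few vectors per round. Flaxman et al. (2005) obtained regret $O(T^{3/4})$ in this way using projections. Chen, Zhang and Karbasi (2019) replaced the projection with one linear optimization and obtained $O(nT^{4/5})$, and Garber and Kretzu (2020) recovered $O(T^{3/4})$.

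Second-order methods adapt the shape of their exploration to the losses. They now attain $\tilde O(n^{3/2}\sqrt T)$, the best bound known for any algorithm (Bakhtiari et al., 2026; mt0-svg, 2026; He and Zhang, 2026). The fastest of them multiplies by a dense matrix and evaluates the gauge of $\mathcal K$ in every round.

Chen, Zhang and Karbasi accepted a larger regret in order to avoid matrix computations and projections. In this paper, we prove that their per-round budget already suffices for the second-order rate. Table 1 gives the comparison.

| | Regret | Operations per round | Access to $\mathcal K$ per round |
|---|---|---|---|
| Flaxman et al. (2005) | $\sqrt n\,T^{3/4}$ | $O(n)$ | one projection |
| Chen et al. (2019) | $nT^{4/5}$ | $O(n)$ | one linear optimization |
| Garber and Kretzu (2020) | $\sqrt n\,T^{3/4}$ | $O(n)$ on average | $O(1)$ linear optimizations on average |
| He and Zhang (2026) | $n^{3/2}\sqrt T$ | $O(n^2)$ | two gauge evaluations |
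| **This work** | $n^{3/2}\sqrt T$ | $O(n)$ | one linear optimization or one membership test |

*Table 1: Regret and cost in adversarial BCO. Logarithmic factors and the aspect ratio of $\mathcal K$ are suppressed.*

### Our Contributions

**Second-order regret at first-order cost.** Our time bound holds in every round and includes all preprocessing. It is the time needed to write down one action. An expensive algorithm can always be slowed down by repeating each action $k$ times, but this multiplies its regret by $\sqrt k$. For the method of He and Zhang, that would give $n^2\sqrt T$ with a gauge oracle, and $n^{5/2}\sqrt T$ if the gauge is simulated by linear optimization and cutting planes. Theorem 2 avoids these losses.

**Techniques.** Our update of the center and the exploration matrix is a Gaussian, blockwise version of the update of He and Zhang (2026). We combine it with three ingredients.

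1. We generate about $n$ exploration directions from one Gaussian vector and a Hadamard matrix. Structured matrices of this kind were used by Ailon and Chazelle (2009), Le et al. (2013) and, for gradient estimation, Choromanski et al. (2018). The directions are strongly dependent. We give a short potential argument that needs only their marginal laws and one operator norm.
2. We test the feasibility of a whole sampling distribution at once. A failed test triggers a randomized analogue of a shallow ellipsoid cut (Grötschel et al., 1988).
3. We arrange that whenever a new test is needed, the learner has earned negative regret. Restarting on negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2017). We also halve the learning rate at each restart, so that only $\tilde O(n^2)$ tests are ever run.

**Scope.** We bound the expected regret against an oblivious adversary, whereas the second-order results above also cover adaptive adversaries with high probability. Our algorithm stores $O(n^2)$ real numbers. With a linear optimization oracle, its plays are feasible with probability $1-\delta$. A variant is always feasible and loses a factor $\sqrt n$.

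## 2 Preliminaries

### 2.1 Notation

Let $n\ge2$. We write $B^n$ for the Euclidean unit ball, $e_1,\dots,e_n$ for the standard basis, and $\|\cdot\|$ for the Euclidean and operator norms. The compact convex set $\mathcal K$ satisfies $rB^n\subseteq\mathcal K\subseteq RB^n$ with known radii. Its aspect ratio is $\kappa=R/r$, and we rescale so that $R=1$. For $\delta\in(0,1/2]$, let $\Lambda=nT\kappa/\delta$. The notation $\tilde O$ hides powers of $\log\Lambda$.

Let $b$ be the power of two with $n\le b<2n$. Let $W\in\{\pm1\}^{n\times b}$ consist of the first $n$ rows of the Walsh–Hadamard matrix of order $b$. Then $WW^\top=bI$, and a vector can be multiplied by $W$ or $W^\top$ in $O(n\log n)$ operations. Real arithmetic, comparisons, elementary functions and scalar random draws have unit cost.

### 2.2 Bandit Convex Optimization

The adversary fixes convex losses $f_1,\dots,f_T:\mathcal K\to[0,1]$. In round $t$, the learner plays $y_t$ and observes $f_t(y_t)$. We set $f_t=1$ outside $\mathcal K$, so an infeasible play receives the largest loss. The regret is

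$$\mathcal R_T=\sum_{t=1}^Tf_t(y_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

If $T<n^3$, playing the origin has regret at most $T\le n^{3/2}\sqrt T$. We therefore assume $T\ge n^3$.

A *membership oracle* decides whether a point lies in $\mathcal K$. A *linear optimization oracle* returns a maximizer of a given linear function over $\mathcal K$. We use both through a common interface. For a margin $\alpha\in[1/T,1/4]$, put $\mathcal K_1=(1-\alpha)\mathcal K$ and $\mathcal K_2=(1-2\alpha)\mathcal K$. A *separation routine* $\mathrm{SEP}(x)$ gives one of two answers:

- "inside", which is allowed only if $x\in\mathcal K_1$;
- a vector $p\ne0$ such that $p^\top u\le p^\top x$ for all $u\in\mathcal K_2$.

Every point of $\mathcal K_1$ is the center of a ball of radius $\alpha r$ in $\mathcal K$. Hence each loss $f$ is $G$-Lipschitz on $\mathcal K_1$, where $G=\kappa/\alpha\le\Lambda$. The analysis uses the extension

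$$\bar f(x)=\min_{y\in\mathcal K_1}\{f(y)+G\|x-y\|\}.$$

It is nonnegative, convex and $G$-Lipschitz on $\mathbb R^n$, and it equals $f$ on $\mathcal K_1$.

### 2.3 Smoothing

In this subsection, $z\sim\mathcal N(0,I)$ and $\phi:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz. Let $g_\phi$ and $H_\phi\succeq0$ be the gradient and Hessian at the origin of the convex function $x\mapsto\mathbb E\phi(x+z)$. Gaussian integration by parts gives the one-point formulas

$$g_\phi=\mathbb E[\phi(z)z]=\mathbb E\nabla\phi(z),\qquad H_\phi=\mathbb E[\phi(z)(zz^\top-I)]=\mathbb E[z\nabla\phi(z)^\top].\tag{1}$$

The next lemma adds a curvature term to the gradient inequality. It plays the role of the surrogate losses of Bubeck et al. (2017) and Lattimore and György (2023). Its curvature term is linear in the comparison point $\zeta$, and it holds however far away that point is.

**Lemma 1.** *Let $L\ge3$, $\|q\|\le2$ and $\zeta\in\mathbb R^n$. Then*

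$$g_\phi^\top\zeta+\frac1Lq^\top H_\phi\zeta\le\phi(\zeta)-\mathbb E\phi(z)+2\operatorname{tr}H_\phi+Ge^{-L^2/8}\|\zeta\|.$$

*Proof.* Put $d(z)=\phi(0)-\phi(z)+\nabla\phi(z)^\top z$. By convexity, almost surely $d(z)\ge0$ and

$$\nabla\phi(z)^\top\zeta\le\phi(\zeta)-\phi(0)+d(z).$$

Let $s=q^\top z/L$, and let $\bar s$ be $s$ clipped to $[-1,1]$. Multiply the inequality by $1+\bar s$, which lies in $[0,2]$ and has mean one, and take expectations. By (1) and Jensen's inequality, the right side is at most

$$\phi(\zeta)-\phi(0)+2\big(\phi(0)-\mathbb E\phi(z)+\operatorname{tr}H_\phi\big)\le\phi(\zeta)-\mathbb E\phi(z)+2\operatorname{tr}H_\phi.$$

The left side is at least $g_\phi^\top\zeta+q^\top H_\phi\zeta/L-G\|\zeta\|\,\mathbb E|s-\bar s|$. Finally, $\mathbb E|s-\bar s|\le2\int_1^\infty e^{-t^2L^2/8}\,dt\le e^{-L^2/8}$. ∎

A convex set that contains most of a Gaussian contains nearly all of a narrower one.

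**Lemma 2.** *Let $\mathcal D$ be closed and convex with $\Pr[z\in\mathcal D]\ge7/8$. If $\|c\|\le1/2$, $\|P\|\le2$ and $L\ge16$, then*

$$\Pr[c+Pz/L\notin\mathcal D]\le e^{-L^2/128}.$$

*Proof.* A halfspace $\{a^\top z\le1\}$ with $\|a\|=1$ has Gaussian measure below $7/8$, so $B^n\subseteq\mathcal D$. The gauge $\pi$ of $\mathcal D$ is therefore $1$-Lipschitz. The variable $\pi(z)$ has median at most $1$ and, by the Poincaré inequality, variance at most $1$. Thus $\mathbb E\pi(z)\le2$.

In law, $2z$ equals $Pz$ plus an independent centered Gaussian. Jensen's inequality then gives $\mathbb E\pi(Pz)\le4$. By Gaussian concentration, $\Pr[\pi(Pz)>L/2]\le e^{-(L/4)^2/8}$. Outside this event, $\pi(c+Pz/L)\le1$. ∎

## 3 Algorithms and Main Results

The learner keeps a center $x$, an invertible matrix $A$ that shapes its exploration, and a vector $\theta$ that sums its normalized steps. They are changed by the operation

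$$\mathrm{Update}(N,g):\qquad A\leftarrow A(I-N),\quad\text{then}\quad x\leftarrow x-Ag,\quad\theta\leftarrow\theta+g.$$

The first idea is to work in *blocks* of $b$ rounds. If $\xi$ is a standard Gaussian vector, then so is every column of $Z=\operatorname{diag}(\xi)W$. The columns can therefore serve as directions in (1). Computing all of $AZ$, and later updating $A$, takes only $O(n^2\log n)$ operations.

The second idea is to consult $\mathcal K$ only at the start of a *stage*. The learner tests a few samples from a Gaussian somewhat wider than its exploration distribution. If one is separated, it makes a rank-one update, called a *cut*. Otherwise Lemma 2 lets it play until its center has moved too far.

The third idea is to profit from this movement. During a stage, $v$ records the displacement of the center and $P$ records the change in $A$. The learner shifts its plays further along the displacement. We will see that this earns an amount proportional to $\|v\|^2$. After many stages, or once $\theta$ is large, the learner is far enough ahead to start a new *epoch* with half the learning rate.

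Let $C_0$ be a sufficiently large absolute constant, and set

$$L=C_0\sqrt{\log\Lambda},\qquad\nu=\frac1{nL^2},\qquad\beta=\frac\nu{16},\qquad\rho=\frac\nu{4L},\qquad\sigma=\frac\rho L,\qquad\eta_0=\frac1{L^2\sqrt{bT}}.$$

A *draw* is a fresh standard Gaussian vector with each coordinate clipped to $[-L,L]$.

---

**Algorithm 1: Blockwise Second-Order BCO**

For epochs $i=0,\dots,\lceil\log_2T\rceil-1$, set

$$\eta=2^{-i}\eta_0,\qquad\omega=\eta bL,\qquad\varepsilon=L\omega^2,\qquad(x,A,\theta)=(0,100I,0).$$

Repeat the following stage until $\|\theta\|>1/2$ or $\lceil25/\rho^2\rceil$ stages have been run.

1. **Test.** Call $\mathrm{SEP}(x+\rho Az)$ on up to $\lceil L^2\rceil$ draws $z$, stopping as soon as a vector $p$ is returned.
2. **Cut.** If $p$ was returned for the draw $z$, set
$$a=\frac{A^\top p}{\|A^\top p\|},\qquad h=\frac a8+\operatorname{sgn}(a^\top z)\frac zL.$$
Run $\mathrm{Update}(\beta ha^\top,\beta a)$ and end the stage.
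3. **Play.** Otherwise set $P=I$ and $v=0$. While $\|v\|\le\rho/10$ and $\|\theta\|\le1/2$, run a block:
   - Take a draw $\xi$, and let $z_1,\dots,z_b$ be the columns of $Z=\operatorname{diag}(\xi)W$.
   - With $\tilde x=x-AP^\top v$, play $\tilde x+\sigma Az_j$ and observe its loss $Y_j$, for $j=1,\dots,b$.
   - Let $g=\eta\sum_jY_jz_j$, $\ M=\frac\eta L\sum_jY_j(z_jz_j^\top-I)$ and $N=M-\varepsilon I$.
   - Run $\mathrm{Update}(N,g)$. Set $P\leftarrow P(I-N)$ and then $v\leftarrow v+Pg$.

Stop after $T$ rounds. If the last epoch ends earlier, play the origin in the remaining rounds.

---

**Theorem 1 (Proof in Section 4).** *For all convex losses $f_t:\mathcal K\to[0,1]$, Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_T]\le O\big(n^{3/2}\sqrt T\log^3\Lambda\big)+3\alpha T.$$

*With probability at least $1-\delta$, all its plays lie in $\mathcal K$. Each block takes $O(n^2\log n)$ operations. Outside the blocks, the whole run makes $O(n^2\log^5\Lambda)$ calls to $\mathrm{SEP}$ and $O(n^4\log^5\Lambda)$ other operations.*

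Algorithm 1 does its work in bursts. To spread the work evenly, we interleave two copies, as Weinberger and Ordentlich (2002) did for delayed feedback. A *unit of work* is either one oracle call or $c_1n$ operations, for a suitable constant $c_1$.

---

**Algorithm 2: BCO in Linear Time per Round**

Let $\ell=1+\log_2b$, and divide time into slots of $b\ell$ rounds. Two independent copies of Algorithm 1 own the odd and the even slots, respectively. In each slot:

1. If the owner has a block prepared, it plays each of the $b$ points for $\ell$ rounds and takes the average loss as $Y_j$. Otherwise it plays the origin throughout the slot.
2. The other copy performs one unit of work in each round, except the first of every $\ell$ rounds, until its next block is prepared.

---

**Theorem 2 (Proof in Appendix B).** *In each case below, a version of Algorithm 2 uses $O(n)$ operations and at most one oracle call in every round.*

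*(a) With a membership oracle, every play is feasible and*

$$\mathbb E[\mathcal R_T]=\tilde O\big(n^{3/2}\sqrt T\big).$$

*(b) With a linear optimization oracle, all plays are feasible with probability at least $1-\delta$, and*

$$\mathbb E[\mathcal R_T]=\tilde O\big(n^{3/2}\sqrt T+\min\{(\kappa nT)^{2/3},n^4\}\big)\le\tilde O\big(n^{3/2}\sqrt{\kappa T}\big).$$

*(c) With a linear optimization oracle, every play is feasible and*

$$\mathbb E[\mathcal R_T]=\tilde O\big(n^2\sqrt T+\min\{n(\kappa T)^{2/3},n^5\}\big)\le\tilde O\big(n^2\sqrt{\kappa T}\big).$$

The bound in (b) is $\tilde O(n^{3/2}\sqrt T)$ at every horizon when $\kappa=O(1)$, and on every body when $T\ge n^5$.

## 4 Proof of Theorem 1

We first count operations. There are $O(\log T/\rho^2)=O(n^2\log^4\Lambda)$ stages. Each forms $O(\log\Lambda)$ test points and makes at most one cut, at $O(n^2)$ operations apiece.

In a block, $AZ=(A\operatorname{diag}(\xi))W$ takes $n$ fast transforms. The matrix $N$ is never formed, because

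$$AN=\frac\eta L(AZ)\operatorname{diag}(Y)W^\top\operatorname{diag}(\xi)-\Big(\frac\eta L\sum_jY_j+\varepsilon\Big)A$$

takes $n$ more transforms. The product $PN$ is computed in the same way. Everything else in the block costs $O(n^2)$.

In the rest of the proof, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C_0$. A quantity is *negligible* if it is at most $(\Lambda L)^{O(1)}e^{-\Omega(L^2)}$. Only finitely many such bounds occur, and we take $C_0$ large enough that each is at most $\Lambda^{-10}$.

In every block, $\|Z\|\le L\sqrt b$ and $Y_j\in[0,1]$. There are at most $T/b$ complete blocks, and $\eta_0/T\le\eta\le\eta_0$. Hence

$$\|g\|,\|M\|\le\omega,\qquad\varepsilon\le\omega\le\frac1L,\qquad\frac Tb\,\omega^2\le\frac1{L^2},\qquad\eta b\Lambda^{-10}\le\omega^2.\tag{2}$$

In every cut, $\|h\|\le2\sqrt n$ and $0<\beta a^\top h\le1/2$. So $\det A$ stays positive. Also, $\|\theta\|\le1/2$ before each update and $\|\theta\|\le3/4$ after it.

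We next show that the estimates in a block are almost unbiased. Let $x_0,A_0$ be the values of $x,A$ at the start of the stage, and let

$$\mathcal D=\{z:x_0+\rho A_0z\in\mathcal K_1\}.$$

Call a block *good* if $\mathcal D$ has Gaussian measure at least $7/8$ and $\|P\|\le2$ when the block begins. Index the losses of the block by $j$, and define

$$\phi_j(z)=\bar f_j(\tilde x+\sigma Az),\qquad\bar g=\eta\sum_jg_{\phi_j},\qquad\bar M=\frac\eta L\sum_jH_{\phi_j}\succeq0.$$

Expectations within a block are conditional on the past, and $\mathbb E\phi_j$ denotes the standard Gaussian mean of $\phi_j$.

**Lemma 3.** *In a good block, each play lies outside $\mathcal K_1$ with negligible probability, each $\phi_j$ is $G$-Lipschitz, and*

$$\|\mathbb Eg-\bar g\|\le\omega^2,\qquad\|\mathbb EM-\bar M\|\le\omega^2,\qquad\eta\sum_j|\mathbb EY_j-\mathbb E\phi_j|\le\omega^2.$$

*Proof.* The updates maintain $A=A_0P$ and $x=x_0-A_0v$. Therefore

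$$\tilde x+\sigma Az=x_0+\rho A_0\Big(c+\frac\sigma\rho Pz\Big),\qquad c=-\frac{v+PP^\top v}\rho.\tag{3}$$

Here $\|c\|\le1/2$. By Lemma 2, for a standard Gaussian $z$ this point lies in $\mathcal K_1$ except with negligible probability. This forces $\tilde x\in\mathcal K_1$. Since $\mathcal K_1\subseteq B^n$, it also forces $\sigma\|A\|\le1$. Thus $\phi_j$ is $G$-Lipschitz and $0\le\phi_j(z)\le1+G\|z\|$.

Let $\bar z_j$ be the column obtained without clipping $\xi$. It is standard Gaussian. Outside an event of negligible probability, $z_j=\bar z_j$, the play lies in $\mathcal K_1$, and $Y_j=\phi_j(\bar z_j)$. By (1) and the Cauchy–Schwarz inequality, the means of

$$Y_j,\qquad Y_jz_j,\qquad Y_j(z_jz_j^\top-I)$$

differ negligibly from $\mathbb E\phi_j$, $g_{\phi_j}$ and $H_{\phi_j}$. Sum over $j$ and apply the last inequality of (2). ∎

**Lemma 4 (Proof in Appendix A).** *In a stage where $\mathcal D$ has Gaussian measure at least $7/8$, the probability that $\|P\|$ ever exceeds $2$ is at most $ne^{-L^2/32}$.*

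We now define the potential. Fix $x^*\in\mathcal K$, and let $\mathbb E_u$ denote the average over the $2n$ comparators

$$u=(1-3\alpha)x^*\pm\alpha re_i\in\mathcal K_2.$$

By convexity, $f_t(u)\le f_t(x^*)+3\alpha$. For each comparator, put

$$w=A^{-1}(u-x),\qquad m=w-\theta,\qquad\psi=\sqrt{10^{-4}+\|m\|^2},\qquad q=\frac m\psi+\theta,$$

$$\Psi_u=\psi+\theta^\top m+\tfrac12\|\theta\|^2.$$

Before an update we have $\|\theta\|\le1/2$. Using $\psi\ge1/100$ and $\|m\|^2/\psi\ge\psi-1/100$, we get

$$\|q\|\le\tfrac32,\qquad\|w\|\le51\psi,\qquad q^\top w\ge\tfrac12\psi-1.\tag{4}$$

For the analysis, each epoch starts with $v=0$ and a counter $k=0$. When a stage ends with a cut or with $\|v\|>\rho/10$, we increase $k$ by one and set $v=0$. A stage that ends in any other way has $\|\theta\|>1/2$, so it also ends the epoch. The potential is

$$\Phi=\frac1{100}+\mathbb E_u\Psi_u+\nu\log\det\frac A{100}+\frac12\|v\|^2+\frac{k\rho^2}{200}.$$

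The bookkeeping at the end of a stage with $\|v\|>\rho/10$ does not increase $\Phi$.

**Lemma 5.** *The potential is always nonnegative. It is at most $1/32$ when an epoch starts, and at least $1/8$ when an epoch ends.*

*Proof.* At the start, $\|m\|\le1/100$, so $\Phi\le(1+\sqrt2)/100<1/32$.

For the lower bounds, $\|\theta\|\le3/4$ gives $\psi+\theta^\top m\ge\|m\|/4$. Pair the two comparators belonging to each $e_i$. The triangle inequality, the AM–GM inequality and Hadamard's determinant inequality give

$$\mathbb E_u\|m\|\ge\frac{\alpha r}n\sum_i\|A^{-1}e_i\|\ge\alpha r(\det A)^{-1/n}.$$

Set $s=\frac{\alpha r}4(\det A)^{-1/n}$. Since $n\nu=L^{-2}$,

$$\mathbb E_u[\psi+\theta^\top m]+\nu\log\det\frac A{100}\ge s-\frac{\log s}{L^2}-\frac1{L^2}\log\frac{400}{\alpha r}\ge-\frac1{100}.$$

Hence $\Phi\ge\frac12\|\theta\|^2+k\rho^2/200$. When an epoch ends, one of these two terms is at least $1/8$. ∎

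The operation $\mathrm{Update}(N,g)$ replaces $w$ by $(I-N)^{-1}w+g$. It therefore adds

$$d=\big((I-N)^{-1}-I\big)w$$

to $m$. By concavity of the square root, the resulting change in $\Psi_u$ satisfies

$$\Delta\Psi_u\le q^\top d+w^\top g+\frac{\|d\|^2}{2\psi}+g^\top d+\frac12\|g\|^2.\tag{5}$$

We apply this first to cuts and then to blocks.

**Lemma 6.** *Suppose the draw $z$ used in a cut satisfies $|q^\top z|\le L/16$ for every comparator. Then the cut, together with the increment of $k$, does not increase $\Phi$.*

*Proof.* Let $s=a^\top w$ and $\tau=a^\top h=1/8+|a^\top z|/L$. Since $u\in\mathcal K_2$, the guarantee of $\mathrm{SEP}$ gives

$$s\le\rho\,a^\top z\le\rho L\tau=\nu\tau/4.$$

By the Sherman–Morrison formula, $d=\frac{\beta s}{1-\beta\tau}h$. By (4) and the hypothesis, $|q^\top h|\le1/4$. Thus $|q^\top d|\le\beta|s|/2$. Moreover, $\|d\|\le4\beta\sqrt n\,|s|$ and $|s|\le51\psi$, so

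$$\frac{\|d\|^2}{2\psi}+|\beta a^\top d|\le412\beta^2n|s|\le\frac{\beta|s|}2.$$

Now (5) yields

$$\Delta\Psi_u\le\beta(s+|s|)+\frac{\beta^2}2\le\frac{\beta\nu\tau}2+\frac{\beta^2}2.$$

The determinant term changes by $\nu\log(1-\beta\tau)\le-\beta\nu\tau$. Since $\tau\ge1/8$, the two changes sum to at most $-\beta\nu/16+\beta^2/2=-\nu^2/512$. This outweighs the increment $\rho^2/200$. ∎

**Lemma 7.** *In a good block,*

$$\mathbb E\Big[\Delta\Phi+\eta\sigma\sum_j\big(Y_j-\mathbb E_uf_j(u)\big)\Big]\le2\varepsilon.$$

*Proof.* By (2), $\|N\|\le2\omega\le1/2$. Together with (4), this gives $\|d\|=O(\omega\psi)$ and $\|d-Nw\|=O(\omega^2\psi)$. By (4), (5) and $\psi\ge1/100$,

$$\Delta\Psi_u\le w^\top g+q^\top Mw+\varepsilon-\frac{\varepsilon\psi}2+O(\omega^2\psi).$$

Since $N$ is symmetric and $n\nu\le1$, the determinant term changes by

$$\nu\log\det(I-N)\le-\nu\operatorname{tr}N\le-\nu\operatorname{tr}M+\varepsilon.$$

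The displacement term changes by

$$\tfrac12\|v+P(I-N)g\|^2-\tfrac12\|v\|^2=(P^\top v)^\top g+O(\omega^2).$$

Put $\tilde w=w+P^\top v=A^{-1}(u-\tilde x)$, and note that $\|\tilde w\|=O(\psi)$. Adding the three changes and applying Lemma 3, we obtain

$$\mathbb E\Delta\Phi\le\mathbb E_u\big[\bar g^\top\tilde w+q^\top\bar Mw\big]-\nu\operatorname{tr}\bar M+2\varepsilon-\Big(\frac\varepsilon2-O(\omega^2)\Big)\mathbb E_u\psi.\tag{6}$$

Because $\bar M\succeq0$ and $\|q\|\,\|P^\top v\|\le\rho$,

$$q^\top\bar Mw\le q^\top\bar M\tilde w+\rho\operatorname{tr}\bar M.\tag{7}$$

Apply Lemma 1 to $\phi_j$ at $\zeta=\tilde w/\sigma$, where $\phi_j(\zeta)=f_j(u)$. Multiply by $\eta\sigma$ and sum over $j$. The factor $Ge^{-L^2/8}$ is negligible, so (2) gives

$$\bar g^\top\tilde w+q^\top\bar M\tilde w\le\eta\sigma\sum_j\big(f_j(u)-\mathbb E\phi_j\big)+2\sigma L\operatorname{tr}\bar M+O(\omega^2\psi).\tag{8}$$

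By Lemma 3, replacing $\mathbb E\phi_j$ with $\mathbb EY_j$ costs at most $\omega^2$. Substitute (7) and (8) into (6). The coefficient of $\operatorname{tr}\bar M$ is $\rho+2\sigma L-\nu\le3\rho-\nu\le0$. The coefficient of $\mathbb E_u\psi$ is $O(\omega^2)-L\omega^2/2\le0$. The claim follows. ∎

It remains to add up these estimates. Call each of the following events a *failure*:

- A test draw has $|q^\top z|>L/16$ for some comparator.
- All tests of a stage answer "inside", although $\mathcal D$ has Gaussian measure below $7/8$.
- A good block ends with $\|P\|>2$.

The first event has negligible probability for each draw, because $q$ is determined before the draw and $\|q\|\le3/2$. The second has probability at most $(9/10)^{L^2}$ for each stage, allowing for clipping. The third is covered by Lemma 4. By a union bound, a failure occurs during the run with negligible probability. Every block before the first failure is good. Lemma 3 therefore shows that all plays are feasible with probability at least $1-\delta$.

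Now follow the process

$$X=\sum_{\text{rounds so far}}\big(f_t(y_t)-\mathbb E_uf_t(u)\big)+\frac\Phi{\eta\sigma}.$$

Stop it at the first failure, at the end of the last epoch, or when no complete block remains. If a test draw fails, stop before any cut that uses it. The process has boundedly many steps and takes bounded values.

By Lemma 6, cuts do not increase $X$. By Lemma 5, restarts do not increase it either, since $\Phi$ falls by a factor of at least four while $\eta$ is halved. By Lemma 7, a block increases it in expectation by at most $2\varepsilon/(\eta\sigma)\le2\eta_0b^2L^3/\sigma$. At the stopping time, then,

$$\mathbb EX\le\frac{1/32+2/L}{\eta_0\sigma}\le\frac1{\eta_0\sigma}.$$

Consider the rounds after the stop. Following a failure, they contribute at most $T$ to the regret, and this happens with probability at most $1/T$. If no complete block remains, they contribute at most $b$. If the last epoch has ended, then $\eta\le2\eta_0/T$, and Lemma 5 gives $\Phi/(\eta\sigma)\ge T$. In that case the potential term of $X$ pays for all of them. Since $\Phi\ge0$ in every case,

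$$\mathbb E\sum_t\big(f_t(y_t)-f_t(x^*)\big)\le\frac1{\eta_0\sigma}+b+1+3\alpha T.\tag{9}$$

Finally, $1/(\eta_0\sigma)=4nL^6\sqrt{bT}$ and $x^*$ was arbitrary. This proves Theorem 1. ∎

**Remark.** The proof used only that $x^*$ is fixed and that each block's vector $\xi$ is fresh. So (9) remains true if the losses of a block, and the decision to end the game before it, depend on the earlier history.

## 5 Further Related Work

Projection-free methods have better rates under extra assumptions, including smooth losses (Hazan and Minasyan, 2020) and strongly convex losses (Garber and Kretzu, 2021). Mhammedi (2022) based online learning on membership oracles. Garber and Kretzu (2022) used Frank–Wolfe iterations to produce separating hyperplanes, as we do in Appendix B. With one linear optimization per round, $T^{3/4}$ is the best dimension-free regret even under full information (Weibel et al., 2026; Aggarwal, 2026). Those lower bounds let the dimension grow with $T$, so they are consistent with Theorem 2.

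For BCO, Bubeck et al. (2017) gave the first polynomial-time algorithm with regret $\tilde O(\mathrm{poly}(n)\sqrt T)$. Lattimore and György (2023) developed a second-order method for stochastic losses. Fokkema et al. (2024) extended it to adversarial losses and constraints, with regret $\tilde O(n^{7/2}\sqrt T)$. They and He and Zhang (2026) handle constraints by extending each loss radially, which requires the gauge at every sample. Our tests and cuts replace that extension. Rajaraman and Han (2026) proved a lower bound of $\Omega(n^{4/3}\sqrt T)$ on the expected regret under noisy feedback at long horizons.

## 6 Conclusion

We gave a BCO algorithm that uses $O(n)$ operations and one oracle call in every round and matches the best known regret, $\tilde O(n^{3/2}\sqrt T)$. The guarantee holds on every body with a membership oracle. With linear optimization, it holds on well-rounded bodies or at long horizons. We have not optimized the constants or run experiments. Our analysis leaves open whether the same cost suffices against adaptive adversaries, and whether the term involving $\kappa$ in Theorem 2(b) can be removed.

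## Appendix A: Proof of Lemma 4

We follow the method of Huang et al. (2022) for random matrix products. Let $\|\cdot\|_p$ be the Schatten norm, with $p\ge2$. For a fixed matrix $F$ and a bounded random matrix $E$ with mean zero, Ricard and Xu (2016) show that

$$\big(\mathbb E\|F+E\|_p^p\big)^{2/p}\le\|F\|_p^2+(p-1)\big(\mathbb E\|E\|_p^p\big)^{2/p}.$$

In a good block, Lemma 3 and (2) give $-\omega^2I\preceq\mathbb EM\preceq\omega I$. Hence $\|I-\mathbb EN\|\le1+2\varepsilon$ and $\|N-\mathbb EN\|\le2\omega$. Taking $F=P(I-\mathbb EN)$ and $E=P(\mathbb EN-N)$, we get

$$\mathbb E\|P(I-N)\|_p^p\le\|P\|_p^p\big((1+2\varepsilon)^2+4p\omega^2\big)^{p/2}\le\|P\|_p^p\,e^{2p\varepsilon+2p^2\omega^2}.$$

Freeze $P$ when the stage ends or its operator norm first exceeds $2$. Every block until then is good. Since $\|I\|_p^p=n$, the bounds (2) show that the frozen matrix satisfies

$$\mathbb E\|P\|_p^p\le n\exp\big(2p/L+2p^2/L^2\big).$$

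Take $p=L^2/8$. By Markov's inequality, the probability that $\|P\|>2$ is at most

$$n\exp\big(p(2/L+1/4-\log2)\big)\le ne^{-L^2/32}.\qquad∎$$

## Appendix B: Proof of Theorem 2

We first implement the separation routine.

**Lemma 8.** *A call to $\mathrm{SEP}$ can be implemented with each of the following amounts of work.*

1. *$O(\kappa^2/\alpha^2)$ units, given a linear optimization oracle.*
2. *$\tilde O(n^2)$ units in expectation, given a linear optimization oracle.*
3. *$\tilde O(n)$ units, given a membership oracle, with error probability at most $\Lambda^{-C}$ for any desired constant $C$.*

*The first two implementations never err.*

*Proof.* If $\|x\|>1$, return $p=x$. Assume from now on that $\|x\|\le1$, and note that $\mathcal K_2+\alpha rB^n\subseteq\mathcal K_1$.

*Part 1.* We use Frank–Wolfe iterations, as in Garber and Kretzu (2022). Start from $y=0$, and let $p=x-y$ in each iteration. If $\|p\|\le\alpha r$, answer "inside". Otherwise find $u\in\mathcal K_2$ maximizing $p^\top u$. If $p^\top u\le p^\top x$, return $p$.

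In the remaining case, $p^\top(u-y)>\|p\|^2$. Replace $y$ with $y+\frac{\|p\|^2}4(u-y)\in\mathcal K_2$. The new residual has squared norm at most $\|p\|^2-\|p\|^4/4$. Thus $\|p\|^{-2}$ grows by at least $1/4$ per iteration, and there are $O((\alpha r)^{-2})$ iterations.

*Part 2.* We use the following result of Lee, Sidford and Wong (2015). Given a separation oracle for a convex set $Q\subseteq[-1,1]^n$, one can either find a point of $Q$ or prove that $Q$ contains no ball of radius $\epsilon$. In expectation, this takes $O(n\log(n/\epsilon))$ oracle calls and $O(n^3\log^{O(1)}(n/\epsilon))$ further operations. Apply it with $\epsilon=\alpha r/8$ to

$$Q=\{p\in B^n:\ p^\top(x-u)\ge\alpha r/4\text{ for all }u\in\mathcal K_2\}.$$

One linear optimization finds a violated linear constraint if there is one. If it returns $u=x$, we answer "inside" at once. Every point of $Q$ is a valid answer for $\mathrm{SEP}$.

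If $x\notin\mathcal K_1$, then $x$ is at distance more than $\alpha r$ from $\mathcal K_2$. So some unit vector $p_0$ satisfies $p_0^\top(x-u)\ge\alpha r$ on $\mathcal K_2$, and $Q\supseteq p_0/2+\epsilon B^n$. Hence we may answer "inside" whenever $Q$ contains no ball of radius $\epsilon$.

*Part 3.* We use randomized finite differences, following Lee, Sidford and Vempala (2018). One call decides whether $x\in\mathcal K_1$, and if so we answer "inside". Otherwise the gauge $\pi$ of $\mathcal K$ satisfies $\pi(x)>1-\alpha$. The gauge is convex and $\kappa$-Lipschitz.

Draw $x'$ uniformly from $x+[-s,s]^n$, where $s=\alpha/(8\kappa\sqrt n)$. For all $u\in\mathcal K_2$,

$$\nabla\pi(x')^\top(u-x)\le\pi(u)-\pi(x)+2\kappa s\sqrt n\le-3\alpha/4.$$

Any vector within distance $\alpha/4$ of $\nabla\pi(x')$ is therefore a valid answer. Let $p_i=(\pi(x'+\tau e_i)-\pi(x'))/\tau$. By convexity,

$$0\le p_i-\partial_i\pi(x')\le\partial_i\pi(x'+\tau e_i)-\partial_i\pi(x').$$

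The right side has mean at most $\kappa\tau/s$. So $\|p-\nabla\pi(x')\|\le\alpha/8$ except with probability $8n\kappa\tau/(s\alpha)$. Take $\tau$ to be a sufficiently small inverse power of $\Lambda$. Bisection with $O(\log\Lambda)$ membership calls per gauge value then computes $p$ to within $\alpha/8$. ∎

We now analyze Algorithm 2. Its per-round cost holds by construction. A copy receives $b(\ell-1)=b\log_2b$ units of work between its slots. We choose $c_1$ so that this suffices to finish one block and prepare the next within a stage.

Suppose that the gap between two blocks contains the start of a stage and needs $s$ further units. Then the copy plays the origin for at most $2s+b\ell$ rounds in that gap. If one call to $\mathrm{SEP}$ takes $S$ units in expectation, Theorem 1 bounds the expected number of such idle rounds by $\tilde O(n^3+n^2S)$. The first slots and a final incomplete slot add $O(b\ell)$ rounds. Each of these rounds contributes at most one to the regret.

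In the other rounds, each copy runs Algorithm 1 on averages of $\ell$ consecutive losses. These averages are convex and take values in $[0,1]$. Preparing a block takes a number of operations that does not depend on $\xi$. Hence the slot in which the block is played does not depend on $\xi$ either. The remark after (9) applies, and since $T\ge n^3$,

$$\mathbb E[\mathcal R_T]=\tilde O\big(n^{3/2}\sqrt T+\alpha T+n^2S\big).\tag{10}$$

**Proof of (a).** Use Lemma 8(3) with $\alpha=1/T$, making the total probability of a wrong answer at most $1/T$. Coupling with a routine whose wrong answers are corrected changes the expected regret by at most one. Then (10) gives the bound.

The first of every $\ell$ rounds has an unused oracle call. Use it to test the point about to be played. If that point is outside $\mathcal K$, play the origin and report the loss $1$ to the copy. This makes every play feasible without increasing the regret.

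**Proof of (b).** Run each copy with confidence parameter $\delta/2$. With Lemma 8(1) and $\alpha=(\kappa^2n^2/T)^{1/3}$, the last two terms of (10) are $O((\kappa nT)^{2/3})$. If this $\alpha$ exceeds $1/4$, then $(\kappa nT)^{2/3}>T/4$, and playing the origin achieves the same bound. With Lemma 8(2) and $\alpha=1/T$, the two terms are $\tilde O(n^4)$. Choose the better implementation. The second bound in (b) follows from

$$\min\{(\kappa nT)^{2/3},n^4\}\le\big((\kappa nT)^{2/3}\big)^{3/4}(n^4)^{1/4}=n^{3/2}\sqrt{\kappa T}.$$

**Proof of (c).** Make three changes to Algorithm 1.

- For the test, draw a uniform sign vector $\chi\in\{\pm1\}^n$. Use as test directions the columns of $\operatorname{diag}(\chi)W$ and their negatives.
- Set $\sigma=\rho/(4L\sqrt n)$.
- Before each block, check that $\|c+(\sigma/\rho)Pz_j\|\le1$ for all $j$, with $c$ as in (3). If the check fails, play the origin from then on.

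Forming the test points and running the check each take $O(n^2\log n)$ operations.

Since $WW^\top=bI$, every unit vector has inner product at least one with some test direction. So the convex hull of the test directions contains $B^n$, and a passed test proves that $B^n\subseteq\mathcal D$. By (3) and the check, every play is feasible.

Now call a block good if $B^n\subseteq\mathcal D$ and $\|P\|\le2$. In such a block the check passes for every draw, because $\|c\|\le1/2$ and $\|z_j\|\le L\sqrt n$. This fact replaces Lemma 2 in the proof of Lemma 3. Hoeffding's inequality controls the first kind of failure, and the second kind is no longer needed. Lemma 7 used only $\sigma L\le\rho$. Hence (9) holds with the new $\sigma$.

The regret term in (9) grows by a factor $4\sqrt n$, and there are now $\tilde O(n^3)$ calls to $\mathrm{SEP}$. Thus (10) becomes $\tilde O(n^2\sqrt T+\alpha T+n^3S)$. Use Lemma 8(1) with $\alpha=(\kappa^2n^3/T)^{1/3}$, or Lemma 8(2) with $\alpha=1/T$, and conclude as in (b). ∎
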